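# The Cost of Rejections in Learning Optimal and Stable Allocations: Adaptive versus Oblivious Markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A provider allocates scarce items, posts one price per item, and learns preferences from noisy ratings. Erginbas, Phade and Ramchandran bound its welfare regret and instability by order $T^{1/2}$ when users must take their offers, and by order $T^{3/4}$ when users may reject them. We determine the cost of rejections and show that it depends on whether demand reacts to the provider. Consider $D$ unknown parameters and $n$ active users who each demand at most $d$ items. If users can leave after being served, the minimax rate is $\widetilde\Theta(\min\{D^{1/3}(ndT)^{2/3},\,n\sqrt{DdT}\})$, with a tight trade-off between the two objectives. If unit demands and capacities follow an arbitrary schedule fixed in advance, a polynomial-time policy attains the no-rejection rate $\widetilde\Theta(\sqrt{DnT})$, and with high probability no offer is rejected. The bounds match for bounded feature dimension and for unstructured unit-demand preferences.

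## 1 INTRODUCTION

Platforms for rooms, rides and tasks must set prices before they know what their users value. The two possible errors have different effects. A price that is slightly too high cancels a transaction and loses its whole value. A price that is slightly too low leaves everyone who did not get the item slightly dissatisfied, and there may be many such users.

Erginbas et al. (2023) introduced a model with both effects. For $N$ users, $M$ items and known item features of bounded dimension, they state welfare regret and instability bounds of $\widetilde O(\sqrt{NnMT})$ without rejections and $\widetilde O(N^{1/4}(nMT)^{3/4})$ with them. They give no lower bound. We ask how much of this gap is necessary.

**Main Challenges:** In a market of fixed size, generous discounts give $\sqrt T$ growth. The difficulty is the joint dependence on horizon and market size. A discount that secures one uncertain buyer can create envy among $n$ others. The provider could avoid this by selling contested items to a few users whom it knows well. It must then keep the allocation efficient, control the envy of users it has never observed, and continue to explore.

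**Repairing Prices with Panels:** We show that all three are possible when demand is fixed in advance. Our policy starts from an optimistic equilibrium and reroutes doubtful offers along augmenting paths to small random panels of users. A compression argument shows that when no panel member would object to a price cut, few other users would. The approach fails if well-known users leave, and our lower bound shows that nothing can replace it.

**Our Contributions**

- **A lower bound.** Suppose users leave after a fixed number of offers. For $2\le\alpha\le\sqrt n$, keeping instability below a small constant times $\alpha\sqrt{DndT}$ forces welfare regret $\Omega(ndT/\alpha^2)$ (Theorem 1).
- **The minimax rate.** Simple discounts attain this trade-off (Theorem 2). Among guarantees of the form $\widetilde O(N^{1-a}(nMT)^a)$ that cover such markets, the exponent $a=3/4$ can be improved to $2/3$ and no further.
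- **A separation.** With unit demands on a fixed schedule, rejections can be eliminated at the no-rejection rate (Theorem 3). Reactive demand is harder by a factor of up to $\sqrt n$.

For example, take one item and $N=n$. For $n\le T\le n^3$, the minimax rate is $\widetilde\Theta(nT^{2/3})$ under reactive demand and $\widetilde\Theta(n\sqrt T)$ under a fixed schedule.

### 1.1 Related Work

**Learning Market Equilibria:** The model and the idea of discounting optimistic prices are due to Erginbas et al. (2023). Jagadeesan et al. (2021) obtain square-root rates in the assignment game by pricing at entrywise upper confidence bounds, and Theorem 2 builds on their argument. Their loss charges an overpriced offer only by the amount of overpricing. Basu and Sankararaman (2023) study double auctions in which the traders themselves learn.

**Learning from Purchase Decisions:** Kleinberg and Leighton (2003) and Feng et al. (2026) obtain doubly logarithmic regret by observing whether traders with fixed values accept a price. In the model studied here, the provider learns from ratings only.

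**Learning Payments:** Kandasamy et al. (2023) prove a $T^{2/3}$ lower bound for learning VCG payments, which requires sampling inefficient outcomes. Our bound has a different cause, since it disappears when demand is fixed in advance.

**Sampling and Scaling:** Hsu et al. (2016) use compression to study how Walrasian prices generalize to fresh buyers. Our panel argument uses sample compression (Littlestone and Warmuth, 1986) in the spirit of Clarkson's (1995) constraint sampling. We also borrow cost scaling (Gabow and Tarjan, 1989), separate data sets for preserving independence (Auer, 2002), and multiplicative weights (Arora et al., 2012).

## 2 PROBLEM SETTING

We write $x_+=\max\{x,0\}$. An allocation $X$ is a set of user-item pairs $e=(u,i)$, and $f(X)=\sum_{e\in X}f_e$. The notation $\widetilde O$ hides polylogarithmic factors in $N,M,T$.

### 2.1 Welfare and Instability with Rejections

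In round $t$, the provider sees integer capacities $c_i^t$ and demands $d_u^t\le d\le M$. At most $n$ users are *active*, meaning that their demand is positive. The provider chooses prices $p^t\ge0$ and an allocation $X_t$ with at most $c_i^t$ pairs at item $i$ and at most $d_u^t$ pairs at user $u$.

User $u$ accepts item $i$ exactly when $\Theta^*_{ui}\ge p_i^t$. The provider observes a rating of every offered pair. As in Erginbas et al. (2023), its history does not contain the acceptance decisions. With $X_t^*$ a feasible allocation that maximizes $\Theta^*(X)$, welfare regret and instability are

$$
\mathcal R^{SW}=\sum_{t\le T}\Big[\Theta^*(X_t^*)-\sum_{(u,i)\in X_t}\Theta^*_{ui}\,\mathbf 1\{\Theta^*_{ui}\ge p_i^t\}\Big],
$$

$$
\mathcal R^{I}=\sum_{t\le T}\sum_u\Big[\max_{|A|\le d_u^t}\sum_{i\in A}(\Theta^*_{ui}-p_i^t)_+-\sum_{i:(u,i)\in X_t}(\Theta^*_{ui}-p_i^t)_+\Big].
$$

### 2.2 Adaptive and Oblivious Markets

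Erginbas et al. (2023) do not specify how capacities and demands are generated. We distinguish two cases.

**Definition 1.** A market is *adaptive* if its capacities and demands may depend on the past interaction. It is *oblivious* if they form a sequence fixed before round 1. The sequence is arbitrary and is revealed one round at a time.

## 3 METHODOLOGY

We work in the contextual model.

**Assumption 1.** Ratings are independent. Those of pair $(u,i)$ follow a fixed 1-sub-Gaussian distribution with mean $\Theta^*_{ui}\in[0,1]$.

**Assumption 2.** $\Theta^*_{ui}=\langle f_u,\phi_i\rangle$ for vectors in the unit ball of $\mathbb R^R$, where $R\le M$. The $\phi_i$ are known.

Our lower and upper bounds use the dimensions

$$\underline D=N\min\{R,M/d\},\qquad \overline D=N\min\{R^2,M\}.$$

These have the same order when $R=O(1)$, and when $d=1$ and $R=M$. Proofs are in the appendices.

### 3.1 A Market in Which Served Users Leave

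In the hard market, $n$ users compete for $d$ items of capacity $k$. Each user values these items at either $1/2$ or $1/2+\epsilon$, and leaves before the provider can tell which. A low price creates envy of order $n\epsilon$ per item. A high price loses order $k$ sales.

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. Let $4\le n\le N$ and $T\ge NR^2$, and let $1\le k\le n/4$ be an integer. For every policy, there is an adaptive market in which*

$$\mathbb E\,\mathcal R^{SW}\ge c_0\,kdT\qquad\text{or}\qquad \mathbb E\,\mathcal R^{I}\ge c_0\,n\sqrt{\underline D\,dT/k}.$$

*Its only adaptive feature is that a user's visit ends after a fixed number of offers. For $k=\lfloor n/4\rfloor$, the market is oblivious.*

Hiding the features cannot help the provider, so the bound also applies to the low-rank model of Erginbas et al. (2023).

### 3.2 Discounted Optimistic Pricing

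Let $H$ be the least positive integer such that $2^H\ge10NMT\cdot HJ$, where $J=4H(2H+1)$. Put $g=2^{-H}$. Then $H=O(\log(2NMT))$.

A *log* is a growing list of ratings, in which the pair for each entry is chosen without reference to that entry's value. In each round, at most $d$ pairs per user are *nominated* for the log. It has *lag* $\mu$ if a pair nominated $m$ times in earlier rounds has between $m/\mu$ and $m$ entries.

**Lemma 1.** *A log yields intervals $[L_e,U_e]$, with endpoints in $g\mathbb Z\cap[0,1]$ and widths $\omega_e$, such that:*

*(a) With probability at least $1-g$, they contain $\Theta^*_e$ for all pairs and rounds.*

*(b) For each user, apart from $\widetilde O(d\sqrt{\overline D/N})$ exceptional nominations, the squared widths at the times of nomination sum to $\widetilde O(\mu\overline D/N)$. For $d=1$, no exceptions are needed.*

Our first policy keeps one log of all ratings. It computes an optimal allocation $X$ and dual prices $\bar p$ for the values $U$, and offers $X$ at prices $p_i=(\bar p_i-\gamma_i)_+$.

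**Theorem 2.** *Let $T\ge Nd$. In every adaptive market, each of the following holds with probability at least $1-1/T$.*

*(a) For $1\le k\le n$, the discount $\gamma_i=\sqrt{\overline D/(kdT)}$ gives*

$$\mathcal R^{SW}=\widetilde O\big(kdT+\sqrt{\overline DndT}\big),\qquad \mathcal R^I=\widetilde O\big(n\sqrt{\overline DdT/k}\big).$$

*(b) The discount $\gamma_i=\max_{u:(u,i)\in X}\omega_{ui}$, taken as zero for unoffered items, gives no rejections and*

$$\mathcal R^{SW}=\widetilde O\big(\sqrt{\overline DndT}\big),\qquad \mathcal R^I=\widetilde O\big(n\sqrt{\overline DdT}\big).$$

If users cannot reject, the same proof with $\gamma=0$ gives $\widetilde O(\sqrt{\overline DndT})$ for both objectives. Up to that additive term, part (a) matches Theorem 1 for every $k$ when $\underline D\asymp\overline D$.

### 3.3 Panel Repair for Oblivious Markets

**Theorem 3.** *Let $d=1$. There is a randomized polynomial-time policy such that, in every oblivious market, no offer is rejected with probability at least $1-1/T$, and*

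$$\mathbb E\big[\mathcal R^{SW}+\mathcal R^I\big]=\widetilde O\big(\sqrt{\overline DnT}+NM\big).$$

We now describe the policy. In each round, it ignores inactive users. It prices items of zero capacity at 1 and otherwise ignores them too. Put $\Delta=\sqrt{n\overline D/T}$.

**Cut-off rule.** The input is a set of widths in $\{0\}\cup[g,1]$ and a budget $\beta>0$. The output is the largest $\gamma\in\{1,\frac12,\dots,g\}$ for which the widths in $(\gamma/2,\gamma]$ sum to at least $\beta/(H+1)$, or $0$ if there is none. Thus

$$\sum_{\omega_e>\gamma}\omega_e\le\beta,\qquad \gamma\le\frac{2(H+1)}{\beta}\sum_{\omega_e\le\gamma}\omega_e^2.\tag{1}$$

A market-wide discount will cover the pairs of width at most $\gamma$. The second inequality lets us charge that discount to what is learned.

**Layers and panels.** Each round runs $2H$ *repairs*. A repair consists of $J$ *layers* $(w,\delta)$. The scale $w$ runs through $2^H(2/3)^j$ for $j=1,\dots,4H$. For each scale, $\delta$ runs through $2^H,2^{H-1},\dots,g$.

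Every layer of every repair has its own log and its own *panel* $S$. The panel is drawn once, before round 1, and contains each user independently with probability $q=\min\{1,\delta/\Delta\}$. There is also a *base log*, whose intervals we denote by $[L_e,U_e]$.

**Algorithm 1 (one round).**

1. Solve the allocation program for the values $U+J\omega$. Duality gives an allocation $\bar X$, prices $\bar p$ and surpluses $\bar s$, with entries in $[0,J+1]$, such that
$$r_{ui}:=\bar p_i+\bar s_u-U_{ui}\ge J\omega_{ui},\qquad \bar W:=\sum_u\bar s_u+\sum_ic_i\bar p_i=(U+J\omega)(\bar X).$$
The inequality is an equality on $\bar X$.
2. Apply the cut-off rule to $\bar X$ with budget $\Delta$, obtaining $\gamma_0$. Nominate its pairs of width at most $\gamma_0$ for the base log.
3. Give the user of each nominated pair a starting *toll* of $J+1$ if this is the pair's first nomination, and $(J+1)g$ otherwise. Other users have toll zero. Tolls are internal penalties for moving a user.
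4. Run the $2H$ repairs in order, each starting afresh from $\bar X$. After each repair, double the starting toll of every user it moved.
5. Choose one repair uniformly at random and offer its allocation and prices. For each of its layers, nominate the pairs that the layer *reserved* and add their ratings to that layer's log.
6. Divide each pair's base nominations into batches: the first nomination alone, then consecutive groups of $2H$. In each batch, save the rating from the first nomination at which the chosen repair did not move the user. Add it to the base log when the batch ends. If none was saved, act arbitrarily from then on.

**State of a repair.** The state consists of an allocation $X$, labels $b_e\in[L_e,U_e]$ on its pairs, tolls $\lambda_u$, a discount $\gamma$, and a potential $z\ge0$ on users, items and a sink $\varnothing$. Initially $X=\bar X$, $b=L$, $z=0$ and $\gamma=(J+1)\gamma_0$, and the tolls take their starting values. At the end, the repair outputs $X$ and the prices

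$$p_i=(\bar p_i-z_i-\gamma-2g)_+.\tag{2}$$

The price reduction that $e=(u,i)\in X$ requires is $\ell_e=\bar p_i-\gamma-b_e$. At scale $w$, a pair is *long* if $r_e>w$, and *short* otherwise. The *deficit* of $e\in X$ is $(\ell_e-z_i)_+$ if $e$ is long, and zero otherwise.

Let $X(u)$ be the item of $u$, or $\varnothing$ if there is none. Form a directed graph with arcs

$$i\to u\ \text{ of length }r_{ui},\qquad u\to X(u)\ \text{ of length }\lambda_u,\qquad i\to\varnothing\ \text{ of length }\bar p_i.$$

An arc is short unless it is $i\to u$ for a long pair. A path is short if all its arcs are.

A *shift* uses a simple path from the item of some $h\in X$ to $\varnothing$. It withdraws $h$ and *moves* every user on the path to the preceding item. Those users pay their tolls, which are then set to zero.

**Algorithm 2 (layer $(w,\delta)$).** Project the endpoints of the layer's intervals onto $[L_e,U_e]$, obtaining $[\hat L_e,\hat U_e]$ of width $\hat\omega_e$. Put $\hat r_{ui}=\bar p_i+\bar s_u-\hat U_{ui}\ge r_{ui}$. A pair created by a shift gets label $U_e$ if short and $\hat U_e$ if long. All ties are broken by a fixed rule.

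Perform one *step* for each $\epsilon=\delta/2,\delta/4,\dots,g/2$. Call $h\in X$ *urgent* if its deficit exceeds $\epsilon$. Let $a_v$ be the distance from node $v$ to $\varnothing$, and put

$$y_v=\max_{h,\pi}\{\ell_h-\epsilon-\mathrm{length}(\pi)\},\qquad \tilde y_v=\min\{y_v,\,z_v+\epsilon\}.$$

The maximum is over urgent $h$ and short paths $\pi$ from the item of $h$ to $v$, with $\max\emptyset=-\infty$. Repeatedly recompute these quantities and use the first rule that applies.

- **(i)** If $y_\varnothing>0$, shift along the path attaining it.
- **(ii)** If a long pair $(u,i)$ with $u\in S$ has $\hat r_{ui}+a_u<\tilde y_i$, shift along the path attaining $y_i$, followed by $i\to u$ and a shortest path from $u$ to $\varnothing$.
- **(iii)** Otherwise set $z\leftarrow\max\{z,a,\tilde y\}$ and end the step.

To close the layer, consider the pairs of $X$ that it created. Relabel the short ones $L_e$ and the long ones $\hat L_e$. Apply the cut-off rule with budget $\delta/2$ to the widths $\hat\omega_e$ of the long ones, obtaining $\hat\gamma$. Add $\hat\gamma+g$ to $\gamma$. *Reserve* the long ones with $\hat\omega_e\le\hat\gamma$, and set their users' tolls to $2w$.

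A layer with little work to do needs only a small panel. Tolls and batches ensure that the repairs never influence the contents of the base log. This keeps each layer's input independent of its panel.

### 3.4 Minimax Rates

**Corollary 1.** *Suppose that $R=O(1)$, or that $d=1$ and $R=M$. Put $D=\underline D$, and let $n\ge4$ and $T\ge N\max\{d,R^2\}$. The minimax value of $\mathbb E[\mathcal R^{SW}+\mathcal R^I]$ over adaptive markets is*

$$\widetilde\Theta\Big(\min\big\{D^{1/3}(ndT)^{2/3},\ n\sqrt{DdT}\big\}\Big).$$

*If also $d=1$ and $nT\ge NM^2$, its value over oblivious markets is $\widetilde\Theta(\sqrt{DnT})$.*

## 4 CONCLUSION

When users can leave after being served, rejections force a trade-off between welfare and stability, and a $T^{2/3}$ rate up to horizon $n^2D/d$. When unit demands follow a fixed schedule, the no-rejection bound remains attainable.

Our bounds leave a gap in $R$ for intermediate feature dimensions. Theorem 3 has large logarithmic factors and does not cover multi-item demand. Theorem 1 relies on the ratings-only feedback of the original model.

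## References

- Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Arora, S., Hazan, E., and Kale, S. (2012). The multiplicative weights update method. *Theory of Computing*.
- Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*.
- Basu, S., and Sankararaman, A. (2023). Double auctions with two-sided bandit feedback. *NeurIPS*.
- Clarkson, K. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *JACM*.
- Erginbas, Y. E., Phade, S., and Ramchandran, K. (2023). Interactive learning with pricing for optimal and stable allocations in markets. *AISTATS*. arXiv:2212.06891.
- Feng, Y., Ma, M., Peng, B., and Wan, Z. (2026). Dynamic pricing in two-sided markets: Learning barriers and price differentiation. arXiv:2602.11691.
- Gabow, H., and Tarjan, R. (1989). Faster scaling algorithms for network problems. *SIAM J. Computing*.
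- Hsu, J., Morgenstern, J., Rogers, R., Roth, A., and Vohra, R. (2016). Do prices coordinate markets? *STOC*.
- Jagadeesan, M., Wei, A., Wang, Y., Jordan, M., and Steinhardt, J. (2021). Learning equilibria in matching markets from bandit feedback. *NeurIPS*.
- Kandasamy, K., Gonzalez, J., Jordan, M., and Stoica, I. (2023). VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR*.
- Kleinberg, R., and Leighton, T. (2003). The value of knowing a demand curve. *FOCS*.
- Littlestone, N., and Warmuth, M. (1986). Relating data compression and learnability. Manuscript.

# Supplementary Materials

## A CONSTRUCTION OF CONFIDENCE INTERVALS

**Proof of Lemma 1.** If $M\le R^2$, use sub-Gaussian intervals for each pair, with a union bound over pairs and sample counts. After $m$ nominations, the squared width is $\widetilde O(\mu/(m+1))$. The sum is $\widetilde O(\mu M)$ per user, with no exceptions.

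Otherwise, use ridge regression for each user. Let $V=I+\sum\phi_i\phi_i^\top$, summed over the user's entries. By Theorem 2 of Abbasi-Yadkori et al. (2011), with probability at least $1-g/N$, at all times and for all $\phi$,

$$|\langle\hat f_u-f_u,\phi\rangle|\le\Big(1+\sqrt{R\log((1+dT)N/g)}\Big)\|\phi\|_{V^{-1}}.$$

Define $A$ like $V$, but sum over earlier nominations. Then $V\succeq A/\mu$. Let $\sigma$ be the sum of $\|\phi_i\|^2_{A^{-1}}$ over the user's nominations in a round. That round multiplies $\det A$ by at least $1+\sigma$, and always $\det A\le(1+dT)^R$.

Hence at most $R\log_2(1+dT)$ rounds have $\sigma>1$. Declare their nominations exceptional. In the other rounds $\sigma\le\log_2(1+\sigma)$, so their values of $\sigma$ sum to at most $R\log_2(1+dT)$. This gives $\widetilde O(\mu R^2)$.

Finally, project the endpoints onto $[0,1]$ and round outward. This adds at most $2g$ to each width, which is harmless since $dTg^2\le1$. For $d=1$, the exceptions add only $\widetilde O(R)$ to the sum. ∎

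## B PROOFS FOR ADAPTIVE MARKETS

### B.1 Proof of Theorem 1

**Construction.** Replace $n$ by $4\lfloor n/4\rfloor$, which affects only constants. Form $\lfloor N/n\rfloor$ disjoint groups of $n$ users, and

$$B=\min\{\max\{R-1,1\},\lfloor M/d\rfloor\}$$

disjoint blocks of $d$ items. Run one epoch for each combination of a group and a block. There are $K=B\lfloor N/n\rfloor$ epochs, each of length $T_0=\lfloor T/K\rfloor$. Remaining rounds are empty. We have $nK\ge\underline D/4$, $KT_0\ge T/2$ and $T_0\ge nR$. Put

$$\tau=4kdT_0/n\ge4dR,\qquad \epsilon=1/(32\sqrt\tau).$$

In an epoch, the block's items have capacity $k$ and the group's users have demand $d$. All other capacities and demands are zero. A user who has received at least $\tau$ offers in the epoch is inactive for the rest of it. At most $kdT_0/\tau=n/4$ users leave. If $k=n/4$, then $\tau=dT_0$, so nobody leaves before the epoch ends and the market is oblivious.

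Draw independent fair bits $\xi_{ub}$. User $u$ values each item of block $b$ at $1/2+\epsilon\xi_{ub}$, and ratings are Gaussian with variance 1. For $R\ge2$, take orthonormal vectors $\mathbf e_0,\dots,\mathbf e_B$ and set

$$\phi_i=\frac{\mathbf e_0+\mathbf e_b}{\sqrt2}\quad(i\text{ in block }b),\qquad f_u=\frac{\mathbf e_0}{\sqrt2}+\sqrt2\,\epsilon\sum_b\xi_{ub}\mathbf e_b.$$

Then $\|f_u\|^2\le1/2+2B\epsilon^2\le1$. For $R=1$, take $\phi_i=1$ and $f_u=1/2+\epsilon\xi_{u1}$. Unused items have zero features.

**Few users can be identified.** Draw in advance the sequence of ratings for each user and block. Let $Q_j$ be the posterior probability that $\xi_{ub}=1$ after its first $j$ terms. Actions and departures depend only on the observed past and the policy's randomness. The posterior given the entire history is therefore $Q_j$ at the current count $j$.

Call $u$ *exposed* in the epoch if $|Q_j-1/2|>1/4$ for some $j\le\tau$. Let $\mathrm{TV}$ be the total variation distance between the two possible laws of $\lfloor\tau\rfloor$ ratings. Doob's maximal inequality and Pinsker's inequality give

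$$\Pr(u\text{ is exposed})\le4\,\mathbb E|Q_{\lfloor\tau\rfloor}-\tfrac12|=2\,\mathrm{TV}\le\epsilon\sqrt\tau=\tfrac1{32}.$$

Thus the number $Z$ of exposed users in an epoch has $\mathbb EZ\le n/32$. Every active user who is not exposed has posterior in $[1/4,3/4]$.

A *listing* is a round together with an available item, so there are $dT_0K$ listings. Call a listing *cheap* if its price is at most $1/2+\epsilon/2$. Let $\chi$ be the expected fraction of cheap listings.

**Cheap listings cause instability.** An active user can take all $d$ available items. The user's instability is therefore at least the sum of $(\Theta^*_{ui}-p_i)_+$ over available items that were not offered to that user.

At a cheap listing, at least $3n/4-k\ge n/2$ active users receive no offer. At least $n/2-Z$ of them have current posterior at least $1/4$. Each such user contributes at least $\epsilon/8$ in conditional expectation. Hence

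$$\mathbb E\,\mathcal R^I\ge\frac\epsilon8\Big(\frac\chi2-\frac1{32}\Big)ndT_0K.\tag{3}$$

**Other listings lose welfare.** The optimum gives each item to the $k$ active users who value it most. A listing with $j$ accepted offers thus has regret at least $(k-j)/2$.

If the listing is not cheap, users with bit zero reject it. Each of its $k$ units then contributes at least $1/8$ in conditional expectation, unless it is offered to a user whose posterior exceeds $3/4$. Such a user is exposed and receives at most $\tau+d\le2\tau$ offers in the epoch. Since $2\tau\,\mathbb EZ\le kdT_0/4$,

$$\mathbb E\,\mathcal R^{SW}\ge\frac18\Big(\frac34-\chi\Big)kdT_0K.\tag{4}$$

If $\chi\le1/2$, then (4) is at least $kdT/64$. Otherwise (3) is at least a constant times

$$\epsilon ndT_0K=\frac n{64}\sqrt{\frac{(nK)\,d\,(KT_0)}{k}}\ge\frac n{64}\sqrt{\frac{\underline DdT}{8k}}.$$

In either case, some fixed choice of the bits attains at least the average. ∎

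### B.2 Proof of Theorem 2

Assume the event of Lemma 1(a). By duality, $X$ gives each user a bundle that maximizes surplus for values $U$ and prices $\bar p$. In particular, $U_{ui}\ge\bar p_i$ on $X$, so a rejection requires $\omega_{ui}>\gamma_i$. Since $\Theta^*(X^*)\le U(X)$, the round's welfare regret is at most $\omega(X)$ plus its number of rejections.

Let $\sigma$ be the sum of the $d$ largest discounts. A user's best surplus at prices $p$ is at most $\sigma+\sum_{i:(u,i)\in X}(U_{ui}-\bar p_i)$. The realized surplus is at least $\sum_{i:(u,i)\in X}(\Theta^*_{ui}-\bar p_i)$. The round's instability is therefore at most $\omega(X)+n\sigma$.

By Lemma 1(b) and $T\ge Nd$, there are $\widetilde O(\sqrt{\overline DdT})$ exceptional offers. The squared widths of the others sum to $\widetilde O(\overline D)$. Cauchy–Schwarz gives $\sum_t\omega(X_t)=\widetilde O(\sqrt{\overline DndT})$.

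In (a), at most $\widetilde O(\overline D/\gamma_i^2)=\widetilde O(kdT)$ non-exceptional offers have width above the discount. Also $nT\sigma=n\sqrt{\overline DdT/k}$.

In (b), there are no rejections. Moreover, $\sigma$ is at most the number of exceptional offers in the round plus $(d\sum\omega_e^2)^{1/2}$, where the sum is over its other offers. Cauchy–Schwarz gives $\sum_t\sigma=\widetilde O(\sqrt{\overline DdT})$. ∎

## C PROOFS FOR OBLIVIOUS MARKETS

Lemmas 2–4 are deterministic and hold whether or not the intervals are correct.

### C.1 Invariants of a Repair

**Lemma 2.** *During layer $(w,\delta)$, the total deficit is at most $\delta$, and every pair with positive deficit has $\ell_e<2w$. All shifts are valid, and a step makes at most $\delta/\epsilon$ of them. At the end of the repair, $\ell_e\le z_i+2g$ for every $e=(u,i)\in X$.*

*Proof.* Every pair of $X$ satisfies

$$\ell_e\le r_e+\omega_e\le(1+1/J)r_e.\tag{5}$$

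We show inductively that, at the start of scale $w$, pairs with $r_e>3w/2$ have $\ell_e\le z_i$. At the first scale there are no such pairs, because $r_e\le2(J+1)\le2^H$.

Let $\ell_{\max}$ be the largest $\ell_e$ among pairs with positive deficit. At the start of a scale, (5) gives $\ell_{\max}\le(1+1/J)3w/2$. The total deficit is then at most $n(J+1)\le2^H$. Now consider a layer that starts with total deficit at most $\delta$ and with $\ell_{\max}<2w$.

*Validity.* Count the length of the long arc in rule (ii) as $\hat r_{ui}$. Under either rule, the path then has length less than $\ell_h-\epsilon$. In rule (ii) we have $\hat r_{ui}>w$, so the part after $u$ has length less than $w$ and is short. If this part met the part before the long arc, a shortcut would give $y_\varnothing>0$, and rule (i) would have applied. So the path is simple. It avoids the holder of $h$, whose only outgoing arc returns to its start. The shift therefore preserves feasibility.

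*Progress.* A shift removes an urgent pair and creates at most one long pair $e=(u,i)$. That pair satisfies

$$\ell_e\le\hat r_e<\min\{\ell_h,\ z_i+\epsilon\}.$$

Thus the number of urgent pairs falls, while the total deficit and $\ell_{\max}$ do not rise. This bounds the number of shifts by $\delta/\epsilon$.

Suppose all deficits are at most $2\epsilon$ at the start of a step, as they are at the first step. When rule (iii) applies, an urgent $h$ at item $i$ has

$$\tilde y_i\ge\min\{\ell_h-\epsilon,\ z_i+\epsilon\}=\ell_h-\epsilon.$$

So the step ends with all deficits at most $\epsilon$. After the last step, they are at most $g/2$.

*Closing.* Relabelling raises $\ell_e$ by $\hat\omega_e$ on the new long pairs, and the added discount lowers every $\ell_e$ by $\hat\gamma+g$. Only new long pairs with $\hat\omega_e>\hat\gamma$ can keep a deficit, and it is at most $\hat\omega_e$. By (1), the total is at most $\delta/2$. For $\delta=g$ there are no such pairs, since positive widths are at least $g$. This gives the induction hypothesis for the next scale.

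Every new long pair has $r_e$ below the layer's initial $\ell_{\max}$. By (5), a layer multiplies $\ell_{\max}$ by at most $1+1/J$. Since $\frac32(1+1/J)^{2H+1}\le\frac32\exp(1/4)<2$, every layer starts with $\ell_{\max}<2w$.

The last scale has $w\le g$, so its short pairs have $\ell_e\le2g$ by (5). ∎

Pairs nominated for the base log start with $\ell_e\le0$, and reserved pairs have $\ell_e\le z_i$. Since $z$ and $\gamma$ only increase, neither kind becomes urgent.

Every shift path has length less than $\min\{2w,J+1\}$. Hence a reserved pair stays to the end of its repair, and a user with toll $J+1$ is never moved. A starting toll reaches $J+1$ after at most $H$ doublings. It follows that

$$\text{each base nominee is unmoved in at least }H\text{ of the }2H\text{ repairs.}\tag{6}$$

At a pair's first nomination, its user is unmoved in all repairs.

**Lemma 3.** *Let $P$ be the tolls paid so far in a repair, and put $\Psi=\bar W-b(X)+P$. At all times,*

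$$r(X)+P\le\Psi\le\Psi^*:=3(J+1)(\Delta+n\gamma_0).$$

*Proof.* The first inequality follows from $b\le U$ and $\bar W\ge\sum_{(u,i)\in X}(\bar s_u+\bar p_i)$. Initially, (1) gives $\Psi=(J+1)\omega(\bar X)\le\Psi^*/3$.

Consider a shift starting at item $i_0$, and put $\bar p_\varnothing=0$. The withdrawn label is at most $\bar p_{i_0}-\ell_h$. A user $u$ who moves from $i'$ to $i$ gives up a label of at most $\bar s_u+\bar p_{i'}$, where an unallocated user gives up zero. The new label is $\bar s_u+\bar p_i$ minus the length of $i\to u$, counted as in Lemma 2.

The prices telescope. The last price, if nonzero, is the length of the final arc to $\varnothing$. Thus $b(X)$ rises by at least $\ell_h$ minus the path's length excluding tolls. This is at least the tolls paid, so $\Psi$ does not rise.

Closing a layer raises $\Psi$ by at most $\omega(X)\le r(X)/J\le\Psi/J$. There are $J$ layers, and $(1+1/J)^J<3$. ∎

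Let $\nu$ be the number of pairs that receive their first base nomination in the current round.

**Lemma 4.** *At all times, $z_\varnothing=0$, $z_i\le\bar p_i$ and $z_i-z_u\le2r_{ui}$. At the end of a repair,*

$$\Gamma:=\sum_uz_u-\sum_ic_iz_i\le\widetilde O(\Delta+n\gamma_0+\nu+ng).$$

*Proof.* Let rule (iii) replace $z$ by $z'$. Since $y_\varnothing\le0$, we have $z'_\varnothing=0$.

Consider a short arc $v\to v'$ of length $l$. Each function $f\in\{z,\,z+\epsilon,\,a,\,y\}$ satisfies $f_v\le f_{v'}+\max\{l,z_v-z_{v'}\}$. Pointwise maxima and minima preserve this inequality, so

$$z'_v-z'_{v'}\le\max\{l,\ z_v-z_{v'}\}.\tag{7}$$

For a long arc, $a_i\le r_{ui}+a_u$ gives

$$z'_i-z'_u\le\max\{z_i-z_u,\ r_{ui},\ \tilde y_i-z'_u\},\tag{8}$$

and here $\tilde y_i<2w<2r_{ui}$. The first three claims follow by induction.

Apply (7) to $u\to X(u)$, and use $z_u-z_{X(u)}\ge-2r_{u,X(u)}$ with $r_{u,\varnothing}=0$. We get

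$$z'_u-z_u\le z'_{X(u)}-z_{X(u)}+\lambda_u+2r_{u,X(u)}.$$

Sum over users. Since $z'\ge z$ and $X$ is feasible, the step raises $\Gamma$ by at most $\sum_u\lambda_u+2\Psi^*$.

A reserved pair has toll less than $2r_e$, so these tolls total at most $2\Psi^*$. Doubling a starting toll adds exactly what its user paid in the preceding repair. By Lemma 3, the starting tolls total at most $(J+1)(\nu+ng)+2H\Psi^*$. A repair has at most $J(2H+1)$ steps, which proves the bound. ∎

### C.2 From Panels to All Users

Give every log an independent stack of i.i.d. ratings for each pair. Read each rating intended for a log from the corresponding stack. A rating is intended for at most one log, and this is decided before it is seen. The law of the interaction is therefore unchanged.

For the analysis, let the base log read its next stack entry at the end of every batch, even if no rating was saved. By (6), a given batch ends without a saved rating with probability at most $2^{-2H}$. This modified process agrees with the policy except with probability $NMT\,2^{-2H}\le g$.

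**Lemma 5.** *In the modified process, the input of each layer in each round is independent of that layer's panel.*

*Proof.* The market is oblivious, so the base intervals, $\bar X$, $\bar p$, $\bar s$ and the base nominations depend only on the base stacks. Order the layers of all repairs as they are executed. Fix the base stacks and the random choices in line 5 of Algorithm 1, for all rounds.

A layer's input state, including its tolls, is computed from the base quantities and from earlier layers in the same round. Its log contains only pairs that it reserved itself in earlier rounds in which its repair was chosen. All these pairs were offered, whatever later layers did.

By induction over layers, and over rounds within each layer, its logs and outputs depend only on the panels and stacks of itself and earlier layers. Its inputs depend only on those of earlier layers. ∎

Define

$$\rho_{ui}=\bar p_i+\bar s_u-\Theta^*_{ui},\qquad \mathrm{env}_u=\max_i(z_i-z_u-\rho_{ui})_+.$$

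When all intervals are correct, $r\le\hat r\le\rho$, and each repair starts with $\mathrm{env}_u=0$.

**Lemma 6.** *Outside an event of probability at most $g$, if all intervals are correct, every step raises $\sum_u\mathrm{env}_u$ by at most $8H\Delta$.*

*Proof.* When rule (iii) applies, call $u$ a *witness* if some long pair $(u,i)$ has $\rho_{ui}+a_u<\tilde y_i$. Assume that the intervals are correct.

By (7), (8) and $z'_u\ge a_u$, only witnesses can have $\mathrm{env}_u$ increase. Since $\tilde y_i-z'_u\le z_i-z_u+\epsilon$, each increase is at most $\epsilon$. No witness lies in $S$, because rule (ii) would otherwise apply. This settles the case $q=1$.

Suppose $q=\delta/\Delta<1$. Fix a round, a layer and a step, and condition on the layer's input. Record every use of rule (ii) in this execution of the layer as

$$(\text{step},\ u,\ i,\ \hat U_{ui}).$$

The input and this list determine the state when the given step reaches rule (iii). Indeed, one can replay the layer by using rule (i) whenever it applies, otherwise the next record if it belongs to the current step, and otherwise rule (iii). The list therefore determines the witness set.

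By Lemma 2 and the halving of $\epsilon$, the list has at most $2\delta/\epsilon$ records. Allowing blanks, each record has at most $(2H+1)NM(2^H+1)+1\le2^{3H}$ values. So the witness set belongs to a family of at most $2^{6H\delta/\epsilon}$ sets, determined by the input and $\Theta^*$.

By Lemma 5, this family is independent of $S$. A fixed set of more than $8H\delta/(q\epsilon)$ users misses $S$ with probability at most $\exp(-8H\delta/\epsilon)$. Since $\delta/\epsilon\ge2$, the probability that any set of that size in the family misses $S$ is at most $2^{-4H}$.

Outside this event, the total increase is at most $8H\delta/q=8H\Delta$. A union bound over at most $2HJ(2H+1)T\le2^{2H}$ steps completes the proof. ∎

### C.3 Proof of Theorem 3

With probability at least $1-(2HJ+3)g\ge1-1/T$, all intervals are correct, the modified process agrees with the policy, and the conclusion of Lemma 6 holds. The complementary event contributes at most $2n$ to the expected loss. Work on the good event.

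Consider the chosen repair in one round. Every final label is a lower confidence bound, so $b_e\le\Theta^*_e$. Lemma 2 and (2) give $p_i\le b_{ui}$ on $X$. Hence all offers are accepted.

Define

$$G(p)=\sum_u\max_i(\Theta^*_{ui}-p_i)_++\sum_ic_ip_i.$$

The round's welfare regret is at most $G(p)-\Theta^*(X)$ by weak duality. So is its instability, because the payments total at most $\sum_ic_ip_i$. By (2) and Lemma 4,

$$(\Theta^*_{ui}-p_i)_+\le\bar s_u+z_u+\mathrm{env}_u+\gamma+2g,\qquad p_i\le\bar p_i-z_i.$$

Lemmas 3, 4 and 6 now give

$$
\begin{aligned}
G(p)-\Theta^*(X)&\le\Psi+\Gamma+\sum_u\mathrm{env}_u+n(\gamma+2g)\\
&\le\widetilde O\Big(\Delta+n\gamma_0+n\sum_{\text{layers}}\hat\gamma+\nu+ng\Big).
\end{aligned}
$$

It remains to sum over rounds. We have $\sum_t\nu\le NM$ and $Tng\le1$. The base log has lag $2H$, so (1) and Lemma 1 give $\sum_t\gamma_0=\widetilde O(\overline D/\Delta)$.

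A layer's log has lag 1, and all its nominees belong to its panel. Projection does not increase widths. Summing over the rounds in which its repair is chosen, (1) and Lemma 1 give

$$\sum_t\hat\gamma\le\widetilde O\Big(\frac{|S|\,\overline D}{N\delta}\Big).$$

Since $\mathbb E|S|\le N\delta/\Delta$, this has expectation $\widetilde O(\overline D/\Delta)$. There are $2HJ$ layers in all. The total expected loss is therefore

$$\widetilde O\big(\Delta T+n\overline D/\Delta+NM\big)=\widetilde O\big(\sqrt{\overline DnT}+NM\big).$$

A step makes at most $n$ shifts, because each reduces the number of urgent pairs. Apart from updating intervals, a round solves one assignment problem and $\widetilde O(n)$ shortest-path problems. The policy thus runs in polynomial time. ∎

## D PROOF OF COROLLARY 1

Put $k_*=(n^2D/(dT))^{1/3}$. Since $T\ge D$, we have $k_*\le n^{2/3}$. The two terms in the minimum equal $k_*dT$ and $k_*^{3/2}dT$.

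If $k_*\ge1$, choose an integer $k\in[1,n/4]$ within a constant factor of $k_*$, and apply Theorems 1 and 2(a). If $k_*<1$, apply Theorem 1 with $k=1$, and Theorem 2(b). The failure event in Theorem 2 adds only $O(nd)$ in expectation.

For oblivious markets, apply Theorem 1 with $k=\lfloor n/4\rfloor$, and Theorem 3. The condition $nT\ge NM^2$ gives $NM\le\sqrt{DnT}$. ∎
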